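# A SHORT CONVERGENCE PROOF FOR A CLASS OF OPTIMAL DESIGN ALGORITHMS

Claude

*Autonomous unpublished manuscript*

> Wu (1978) proved that an algorithm mixing reweighting steps with vertex direction steps drives a convex differentiable design criterion down to its optimal value, provided the initial sublevel set is compact and the gradient is continuous on it. A short proof is given under the same assumptions. It consists of one passage to the limit in the segments searched, and requires no estimate of the step lengths or of the decrease per step. Wu's three modifications of the algorithm and the Armijo search are also covered.

*Key words and phrases.* Optimal design algorithms, vertex direction method, line minimization, global convergence.

**1. Introduction.** Approximate optimal designs must usually be computed by iteration. The vertex direction method of Wynn (1970) and Fedorov (1972), a relative of the method of Frank and Wolfe (1956), moves mass toward one design point at a time. Wu (1978) combined it with steps that reweight the current support, and Theorem 1 of that paper establishes convergence of the combined algorithm. The theorem allows the new point to be chosen inexactly and the criterion to be infinite at some designs. It assumes no Lipschitz condition.

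Most proofs of such results bound the progress made in one iteration. Wu compares each of the two kinds of step with an Armijo step, whose length is bounded below by means of the mean value theorem and uniform continuity. Armijo steps and the mean value theorem also underlie the analyses of Bertsekas (1999, Section 2.2) and Yagishita (2025). Xu (2017, Theorem 3.2) treats the Frank–Wolfe method for a finite objective with uniformly continuous gradient, using auxiliary step lengths, an integral remainder and a lemma on recursive inequalities. Groeneboom, Jongbloed and Wellner (2008) have a short proof for related algorithms, but the uniform decrease is their Assumption A3.

Closest to the present work are the cluster point arguments, which go back at least to Curry (1944). Zangwill (1969) shows that line minimization is a closed map, composes it with a closed direction map, and applies a general convergence theorem. Yu (2011) treats $D$-optimality on a finite design region through the continuity of the explicit update and its strict improvement at nonoptimal designs.

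The purpose of this note is to prove Wu's theorem with none of this apparatus. Both kinds of step minimize over a segment, and the initial slope of that segment obeys a single inequality. On every segment the criterion is at least its *limiting* value. This property involves neither the step length nor the next iterate, and it passes at once to a limit of the segments. Taking limits in a line search inequality is a classical device, familiar from Zangwill's treatment and from textbook proofs for steepest descent, and no novelty is claimed for it. The contribution is the reduction of the whole theorem to one use of it, which gives the shortest proof known to us.

The algorithm is recalled in Section 2 and the theorem is proved in Section 3. Section 4 deals with the modified algorithms. Wu's results on prescribed step lengths and on vanishing accuracy in the choice of the new point are not considered.

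Let $\mathcal X\subset R^k$ be compact. A design $\xi$ is a probability measure on $\mathcal X$, with information matrix $M(\xi)=\int xx^T\xi(dx)$. These matrices form a compact convex set $\mathfrak M$. As in [8], *the criterion $\Phi$ is assumed convex and bounded below on $\mathfrak M$, and differentiable in a neighborhood of $\mathfrak M^+=\{M\in\mathfrak M:\Phi(M)<\infty\}$ among the nonnegative definite matrices.* In particular, $\Phi$ is continuous at every point of $\mathfrak M^+$. Write $\Phi^*=\inf_{\mathfrak M}\Phi$ and

$$d(x,\xi)=-x^T\nabla\Phi(M(\xi))x,\qquad \bar d(\xi)=\max_{x\in\mathcal X}d(x,\xi),\qquad d^\#(\xi)=\int d(x,\xi)\,\xi(dx).$$

For $M\in\mathfrak M^+$ and $N\in\mathfrak M$, the initial rate of descent along the segment $[M,N]$ is

$$s(M,N)=\operatorname{tr}\big(\nabla\Phi(M)(M-N)\big)=\lim_{t\downarrow0}\frac{\Phi(M)-\Phi((1-t)M+tN)}{t}. \tag{1.1}$$

By convexity, each quotient in (1.1) is at least $\Phi(M)-\Phi(N)$. Hence, for any design $\eta$,

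$$\bar d(\xi)-d^\#(\xi)\ \ge\ \int d(x,\xi)\,\eta(dx)-d^\#(\xi)\ =\ s(M(\xi),M(\eta))\ \ge\ \Phi(M(\xi))-\Phi(M(\eta)).$$

Taking the supremum over $\eta$ gives the familiar bound

$$\bar d(\xi)-d^\#(\xi)\ \ge\ \Phi(M(\xi))-\Phi^*. \tag{1.2}$$

This is the elementary half of the general equivalence theorem (Kiefer, 1974). The other half is not needed.

**2. The algorithm.** Let $\xi$ have support $\{x_1,\dots,x_n\}$ and put $d=(d(x_i,\xi))_i$. Wu reweights $\xi$ in the direction

$$h=(\mathbf 1^T\Lambda\mathbf 1)\Lambda d-(\mathbf 1^T\Lambda d)\Lambda\mathbf 1,$$

where $\Lambda$ is positive definite and may change from one iteration to the next. All that matters below is that $\sum_i h_i=0$. For $h\ne0$, let $\bar u$ be the largest $u$ for which $\xi+uh$ is a design. The design concentrated at $y$ is denoted by $\xi_y$.

ALGORITHM 1 (Wu, 1978). Fix $\varepsilon_0>0$ and $0<r\le1$.

*Step* 0. Start at $j=0$ from a finitely supported $\xi_0$ with $\Phi(M(\xi_0))<\infty$.

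*Step* 1. Form $h$ and $\bar u$ at $\xi_j$. If $h\ne0$ and $\bar u\sum_i h_i\,d(x_i,\xi_j)>\varepsilon_0$, go to Step 2. Otherwise go to Step 3.

*Step* 2. Take as $\xi_{j+1}$ a best design among $\xi_j+uh$, $0\le u\le\bar u$. Increase $j$ and return to Step 1.

*Step* 3. Stop if $\bar d(\xi_j)=d^\#(\xi_j)$. Otherwise pick $y_j\in\mathcal X$ with

$$d(y_j,\xi_j)-d^\#(\xi_j)\ge r\big(\bar d(\xi_j)-d^\#(\xi_j)\big),$$

and take as $\xi_{j+1}$ a best design among $(1-\alpha)\xi_j+\alpha\xi_{y_j}$, $0\le\alpha\le1$. Increase $j$ and return to Step 1.

Write $M_j=M(\xi_j)$, $\Phi_j=\Phi(M_j)$ and $F=\{M\in\mathfrak M:\Phi(M)\le\Phi_0\}$. In [8] the compactness of $F$ is built into its definition; we list it among the hypotheses. It holds whenever $\Phi$ is lower semicontinuous, and it ensures that the minima in Steps 2 and 3 are attained.

**3. Convergence proof.**

THEOREM 1 (Wu, 1978). *Let $\Phi$ be as in Section 1, let $F$ be compact and let $\nabla\Phi$ be continuous on $F$. Then Algorithm 1 either stops at an optimal design or produces values $\Phi_j$ which decrease to $\Phi^*$.*

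PROOF. If the algorithm stops, the last design is optimal by (1.2). Suppose that it does not stop.

(i) Put $N_j=M(\xi_j+\bar uh)$ in Step 2 and $N_j=y_jy_j^T$ in Step 3. In either case $M_{j+1}$ minimizes $\Phi$ on $[M_j,N_j]\subset\mathfrak M$. The rate $s(M_j,N_j)$ equals $\bar u\sum_i h_i\,d(x_i,\xi_j)$ in Step 2 and $d(y_j,\xi_j)-d^\#(\xi_j)$ in Step 3. So, by (1.2),

$$s(M_j,N_j)\ \ge\ \min\{\varepsilon_0,\ r(\Phi_j-\Phi^*)\}. \tag{3.1}$$

(ii) The values $\Phi_j$ decrease to some $\Phi'\ge\Phi^*$, and $\Phi\ge\Phi_{j+1}\ge\Phi'$ on $[M_j,N_j]$. Let $(M,N)$ be the limit of a subsequence of $(M_j,N_j)$ in the compact set $F\times\mathfrak M$. Then $\Phi(M)=\Phi'$. The set $\{\Phi<\Phi'\}$ is open in $\mathfrak M$, since $\Phi$ is continuous wherever it is finite. It misses every $[M_j,N_j]$, so it misses $[M,N]$. Thus $\Phi\ge\Phi(M)$ on $[M,N]$, and (1.1) gives $s(M,N)\le0$.

Since $s$ is continuous on $F\times\mathfrak M$, the limit of (3.1) along the subsequence yields $\min\{\varepsilon_0,\,r(\Phi'-\Phi^*)\}\le0$. Hence $\Phi'=\Phi^*$. □

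REMARKS. 1. The gradient is evaluated only at the iterates and at their cluster point, all of which lie in $F$. There is therefore no need to keep trial points inside $F$ uniformly in $j$, as the proof in [8] must. Infinite values of $\Phi$ on the segments also require no separate treatment.

2. Part (ii) gives $s(M,N)\le0$ for every cluster point, and the rates $s(M_j,N_j)$ are positive. Hence $s(M_j,N_j)\to0$. It follows that Step 2 is executed only finitely often, as Wu observed, and then that $\bar d(\xi_j)-d^\#(\xi_j)\to0$ along the whole sequence.

3. The proof gives no rate of convergence, and it depends on compactness. The longer argument of Xu (2017) has the advantage of applying to closed bounded convex sets in Banach spaces.

**4. Modified algorithms.** The following variants appear in [8]. Each agrees with Algorithm 1 except as stated.

ALGORITHM 1.1. Positive sequences $\varepsilon_i\downarrow0$ and $a_i\downarrow0$ are given. Step 1 uses the threshold $\varepsilon_l$, with $l=0$ initially. Whenever Step 3 finds $a_{p+1}\le\bar d(\xi_j)-d^\#(\xi_j)<a_p$, the index $l$ is replaced by $\max(l,p)$.

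ALGORITHM 1.2. For a fixed $\varepsilon_1>0$, Step 3 may also accept any $y_j$ with $d(y_j,\xi_j)-d^\#(\xi_j)\ge\varepsilon_1$.

ALGORITHM 1.3. Before entering Step 3 with $h\ne0$, the algorithm tries $\xi_j+\bar uh$. If this design is strictly better than $\xi_j$, it becomes $\xi_{j+1}$ and the algorithm returns to Step 1.

ARMIJO SEARCH. Fix $\sigma,\rho\in(0,1)$, and define $N_j$ as in Section 3. In place of line minimization, move to $M_{j+1}=(1-t_j)M_j+t_jN_j$, where $t_j$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ such that

$$\Phi((1-t)M_j+tN_j)\le\Phi_j-\sigma t\,s(M_j,N_j). \tag{4.1}$$

Such a $t$ exists by (1.1), since $s(M_j,N_j)>0$.

THEOREM 2 (Wu, 1978). *Under the assumptions of Theorem 1, its conclusion also holds for Algorithms 1.1, 1.2 and 1.3, and for Algorithm 1 with the Armijo search.*

Only infinite runs need attention, and in each case $\Phi_j$ decreases to a limit $\Phi'$. The first three reductions below are essentially Wu's. The last is a standard argument for Armijo steps (compare Polak, 1971).

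PROOF FOR ALGORITHM 1.1. Suppose $\Phi'>\Phi^*$. By (1.2), every index $p$ that occurs satisfies $a_p>\Phi'-\Phi^*$, so $l$ is bounded by some $l_0$. Then (3.1) holds with $\varepsilon_{l_0}$ in place of $\varepsilon_0$, and (ii) gives $\Phi'=\Phi^*$, a contradiction. □

PROOF FOR ALGORITHM 1.2. Replace $\varepsilon_0$ by $\min(\varepsilon_0,\varepsilon_1)$ in (3.1). □

PROOF FOR ALGORITHM 1.3. The extra move deletes a support point and adds none, so it can occur only finitely many times in succession. Infinitely many iterations are therefore made by Step 2 or Step 3. Choose the subsequence in (ii) from among them. □

PROOF FOR THE ARMIJO SEARCH. Inequality (3.1) is unchanged, so it suffices to show that $s(M,N)\le0$ for the limit $(M,N)$ of a subsequence. If $s(M,N)>0$, then by (1.1) some $t=\rho^m$ satisfies

$$\Phi((1-t)M+tN)<\Phi(M)-\sigma t\,s(M,N).$$

By continuity, this $t$ satisfies (4.1) for all large $j$ in the subsequence. For these $j$ we have $t_j\ge t$, and so

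$$\Phi_j-\Phi_{j+1}\ \ge\ \sigma t\,s(M_j,N_j)\ \to\ \sigma t\,s(M,N)>0.$$

This is impossible, because $\Phi_j$ converges. □

## REFERENCES

[1] Bertsekas, D. P. (1999). *Nonlinear Programming*, 2nd ed. Athena Scientific, Belmont.

[2] Curry, H. B. (1944). The method of steepest descent for non-linear minimization problems. *Quart. Appl. Math.* **2** 258–261.

[3] Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press, New York.

[4] Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3** 95–110.

[5] Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2008). The support reduction algorithm for computing nonparametric function estimates in mixture models. *Scand. J. Statist.* **35** 385–399. (Cited from arXiv:math/0405511.)

[6] Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* **2** 849–879.

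[7] Polak, E. (1971). *Computational Methods in Optimization: A Unified Approach*. Academic Press, New York.

[8] Wu, C. F. (1978). Some algorithmic aspects of the theory of optimal designs. *Ann. Statist.* **6** 1286–1301.

[9] Wynn, H. P. (1970). The sequential generation of $D$-optimum experimental designs. *Ann. Math. Statist.* **41** 1655–1664.

[10] Xu, H.-K. (2017). Convergence analysis of the Frank–Wolfe algorithm and its generalization in Banach spaces. arXiv:1710.07367.

[11] Yagishita, S. (2025). Convergence of linesearch-based generalized conditional gradient methods without smoothness assumptions. arXiv:2505.01092.

[12] Yu, Y. (2011). $D$-optimal designs via a cocktail algorithm. *Statist. Comput.* **21** 475–481.

[13] Zangwill, W. I. (1969). *Nonlinear Programming: A Unified Approach*. Prentice-Hall, Englewood Cliffs.
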